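# The exact range of validity of a minimax scheme for upper envelopes

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $K$ be a compact family of affine functions on ${\bf R}^n$, with upper envelope $H$, and let $V$ be an open convex set. We find all pairs $(K,V)$ such that
$$\inf_X(H\circ F+\omega)=\sup_{\ell\in K}\inf_X(\ell\circ F+\omega)$$
whenever $F:X\to\overline V$ and $\omega:X\to{\bf R}$ are continuous and every $\ell\circ F+\omega$, $\ell\in K$, is inf-connected. The condition is that $K$ contains the affine functions supporting $H$ in $V$ and that $\partial H(V)$ has dimension at most one. For linear families and a half-space $V$, this leaves only the convex planar arcs on which a recent theorem of Ricceri is based. When $V$ is bounded and $K$ contains the supporting functions, we bound the worst gap from above by Urysohn widths of gradient images, and from below by the same widths with a loss near $\partial V$. Under these assumptions, for $n=2$ the worst gap is exactly twice the distance from $H$ to the envelopes of families with no gap. For $n=3$, it can be arbitrarily small while that distance stays bounded away from zero.

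## 1. Introduction

In all that follows, $1\le m<n$ are integers, $V\subseteq{\bf R}^n$ is a non-empty open convex set, $\mathcal A$ is the space of affine functions on ${\bf R}^n$, $K\subset\mathcal A$ is a non-empty compact set and
$$H:=\max_{\ell\in K}\ell .$$
Vectors are identified with linear forms, and $B(v,\rho)$ is a closed Euclidean ball.

Given a non-empty topological space $X$ and continuous maps $F:X\to\overline V$, $\omega:X\to{\bf R}$, put $f_\ell:=\ell\circ F+\omega$. The upper envelope of $\{f_\ell\}_{\ell\in K}$ is $\Phi:=H\circ F+\omega$, and
$$\sup_{\ell\in K}\inf_Xf_\ell\le\inf_X\Phi .\tag{1.1}$$
The difference of the two sides is the *gap* of the triple $(X,F,\omega)$. It is taken to be $0$ if both sides are $-\infty$.

A function $f$ is *inf-connected* if all the sets $\{f<r\}$ are connected. Ricceri ([11], Theorem 1.1), building on [10], deduced equality in (1.1) from inf-connectedness for the families $\alpha(\lambda)\varphi+\beta(\lambda)\psi+\omega$, with $\lambda$ in a compact interval. Up to a change of sign, his assumptions say that $\psi\ge0$ and that $(\alpha,\beta)$ smoothly traces the graph of a strictly concave function. Thus $V$ is a half-plane and $K$ is a convex arc. A semicircle, for instance, gives a formula for the infimum of $\sqrt{\varphi^2+\psi^2}+\omega$.

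The obvious extension to three functions is false. Let $K$ be the upper unit hemisphere of ${\bf R}^3$, $X$ the unit circle, $F(x)=(x_1,x_2,1)$ and $\omega=0$. Every $f_\ell$ is inf-connected, but the two sides of (1.1) are $1$ and $\sqrt2$. Our purpose is to locate the limit of the scheme exactly, and to measure what is lost beyond it.

Higher connectivity can be treated at the same time. Say that $f$ satisfies $(C_1)$ if it is inf-connected. For $m\ge2$, say that $f$ satisfies $(C_m)$ if, for all $r\in{\bf R}$ and $0\le j<m$, each continuous map $S^j\to\{f<r\}$ extends to a continuous map of the $(j+1)$-ball into $\{f<r\}$. A triple is *admissible* if $f_\ell$ satisfies $(C_m)$ for every $\ell\in K$. Set
$$G_m(K,V):=\text{the supremum of the gaps of all admissible triples},$$
and call $K$ *exact* if $G_m(K,V)=0$. The case corresponding to [11] is $m=1$.

For $Q\subseteq{\bf R}^n$, put
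$$\Sigma(Q):=\{\ell\in\mathcal A:\ \ell\le H,\ \ell(v)=H(v)\text{ for some }v\in Q\},\qquad \partial H(Q):=\{\nabla\ell:\ell\in\Sigma(Q)\}.$$

**THEOREM 1.1.** - *The following are equivalent:*

*(a) $G_m(K,V)=0$;*

*(b) $\Sigma(V)\subseteq K$, and $\partial H(V)$ has covering dimension at most $m$;*

*(c) $\Sigma(V)\subseteq K$, and each point of $V$ is the centre of an $(n-m)$-dimensional disc on which $H$ is affine.*

*If they fail, (1.1) is strict for an admissible triple in which $X$ is a ball or a round $m$-sphere, $F$ is the inclusion and $\omega$ is affine.*

The next result makes this quantitative. The *Urysohn width* $u_m(Z)$ of a compact metric space $Z$ is the infimum of the numbers $b$ such that $Z$ has a finite open cover of multiplicity at most $m+1$ by sets of diameter at most $b$. One obtains the same infimum by asking for a continuous map into a simplicial complex of dimension at most $m$, with fibres of diameter at most $b$. It vanishes exactly when $\dim Z\le m$.

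Put $V_\rho:=\{v:B(v,\rho)\subseteq\overline V\}$. Only the values $\rho>0$ with $V_\rho\ne\emptyset$ are considered.

**THEOREM 1.2.** - *Let $V$ be bounded, with diameter $d$. Put $\|\ell\|:=\sup_V|\ell|$ and*
$$W(\rho):=\max_{\ell\in\Sigma(V_\rho)}\min_{k\in K}\|\ell-k\|+d\,u_m(\partial H(V_\rho)).$$
*Then, for a constant $c_n>0$ depending only on $n$,*
$$c_n\sup_\rho\left(\frac\rho d\right)^{n+1}W(\rho)\le G_m(K,V)\le2(m+1)\sup_\rho W(\rho).$$

For $n=m+1$, and so for two functions under mere inf-connectedness, the worst gap can be computed. Let $\Delta_m(K,V)$ be the infimum of $\sup_V|H-H'|$ over the upper envelopes $H'$ of all exact families.

**THEOREM 1.3.** - *Let $n=m+1$, let $V$ be bounded and let $\Sigma(V)\subseteq K$. For $v\in V$, put*
$$\widehat H(v):=\sup\{\ell(v):\ell\in\mathcal A,\ \ell\le H\text{ on }\partial V\}.$$
*Then*
$$G_m(K,V)=\sup_V(\widehat H-H)=2\Delta_m(K,V).$$

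Here $\widehat H$ is the convex envelope of the boundary values of $H$, which solves the Monge-Ampère equation $\det D^2u=0$ in the generalized sense (see [8]). Theorem 1.3 might suggest that a small gap is always explained by a nearby exact family. This already fails for three functions.

**THEOREM 1.4.** - *Let $V$ be the open unit ball of ${\bf R}^3$. For each $\varepsilon>0$ there is a compact family $K$, with $\Sigma(V)\subseteq K$, such that*
$$G_1(K,V)<\varepsilon\qquad\text{and}\qquad\Delta_1(K,V)\ge\frac1{32}.$$

Let us place these results among the earlier ones. Minimax theorems which need only the connectedness of single sublevel sets, with a real interval as parameter space, go back to [9]. It is well known that the scalar product on a circle times a disc prevents their direct extension, and our opening example is a variant of this. Theorems for general parameter spaces, such as König's [3], use the connectedness of finite intersections of level sets. More recently, Chandrasekaran, Duff, Rodriguez and Shu [2] obtained Lagrangian duality on compact spaces from a continuous selection of optimizers.

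These works give sufficient conditions. Our implication (b)$\Rightarrow$(a) is of that kind, and it uses the skeleton-by-skeleton technique familiar from Michael's selection theory [5]. The main contributions here are the converse, the lower bound, the exact value and the example of Theorem 1.4, for which we know no precedent. Note that [11] requires inf-connectedness only for a dense set of parameters. We require it for all of them, which strengthens the negative statements and slightly restricts the positive ones.

The following converse to Ricceri's theorem is among the applications in Section 3.

**PROPOSITION 1.1.** - *Let $I$ be a compact interval and let $\alpha,\beta:I\to{\bf R}$ be continuous. Consider all spaces $X$ and all continuous $\varphi,\psi,\omega:X\to{\bf R}$, with $\psi\ge0$, such that $\alpha(\lambda)\varphi+\beta(\lambda)\psi+\omega$ is inf-connected for every $\lambda\in I$. The minimax equality holds for all of them if and only if the range of $(\alpha,\beta)$ contains the upper boundary of its convex hull.*

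*If the condition $\psi\ge0$ is dropped, it holds for all of them if and only if that range is a segment or a point.*

## 2. Proofs of the main results

Besides standard facts of convexity and dimension theory, we use the following theorem of Liokumovich, Lishak, Nabutovsky and Rotman ([4], Theorem 1.6; a short proof is in Papasoglu [6]). The $j$-dimensional Hausdorff content of a set is the infimum of $\sum r_i^j$ over its countable covers by balls of radii $r_i$.

**THEOREM 2.A.** - *For each positive integer $j$ there is $\varepsilon_j>0$ with this property. If $Z$ is a compact metric space, $R>0$, and every ball of radius $R$ in $Z$ has $j$-dimensional Hausdorff content less than $\varepsilon_jR^j$, then $u_{j-1}(Z)\le R$.*

The letter $C$ denotes constants depending only on $n$. If $Q$ is compact, then $\Sigma(Q)$ is compact and $\nabla$ maps it homeomorphically onto $\partial H(Q)$.

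We begin with the test spaces. Let $S$ be the relative boundary of an $(m+1)$-dimensional compact convex set $B\subseteq\overline V$. Every affine function $a$ satisfies $(C_m)$ on $S$. Indeed, if $\min_Ba<r<\max_Ba$, radial projection from a relative interior point at which $a=r$ maps $S\cap\{a<r\}$ homeomorphically onto an open hemisphere. For the other values of $r$, this set is empty, or is $S$, or is an increasing union of such open sets.

So, for each $\ell\in\mathcal A$, the triple formed by $S$, the inclusion and $-\ell$ is admissible. For $k\in K$ and $v\in B$ we have $\min_S(k-\ell)\le(k-\ell)(v)\le(H-\ell)(v)$. Hence the gap of this triple is at least
$$\min_S(H-\ell)-(H-\ell)(v).\tag{2.1}$$

Let $g$ be the supremum of the gaps of the triples in which $X\subseteq\overline V$ is a ball or a round $m$-sphere, $F$ is the inclusion and $\omega$ is affine. Then $g\le G_m(K,V)$.

**LEMMA 2.1.** - *Assume $g<+\infty$. Let $v\in V_\rho$ and $\ell\in\Sigma(\{v\})$. Then:*

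*(i) there is $k\in K$ with $|(k-\ell)(v)|+\rho|\nabla(k-\ell)|\le g$;*

*(ii) for each $\delta>g$, one has $H-\ell\le\delta$ on some $(n-m)$-dimensional disc with centre $v$ and radius $t:=\rho/(4(m+2))$.*

PROOF. Take $X=B(v,\rho)$ and $\omega=-\ell$. Then $\inf_X\Phi=0$ and, since $k(v)\le\ell(v)$ for $k\in K$,
$$\inf_Xf_k=-|(k-\ell)(v)|-\rho|\nabla(k-\ell)| .$$
As $K$ is compact, this gives (i).

For (ii), put $h(x):=(H-\ell)(v+x)$, so that $h\ge0=h(0)$. The set
$$A:=\{q\in{\bf R}^n:\langle q,x\rangle\le h(x)+\delta\text{ for all }x\in{\bf R}^n\}$$
is compact and convex, and it contains $0$. Suppose that $A$ contains a disc with centre $q$ and radius $r$, parallel to an $(m+1)$-dimensional subspace $L$. Then $h(x)-\langle q,x\rangle\ge r\rho-\delta$ for $x\in L$, $|x|=\rho$. Applying (2.1) to the sphere formed by these points $v+x$ and to the affine function $\ell+\langle q,\cdot-v\rangle$, we get $r\rho-\delta\le g$. Hence $r\le2\delta/\rho$.

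It follows that $A$ lies within distance $2(m+2)\delta/\rho$ of an $m$-dimensional affine subspace. This is a known comparison of inner and outer radii (see [7]), whose proof we recall. We may assume $\dim A>m$. Take an $(m+1)$-simplex of maximal volume in $A$. Its inradius $r$ and its heights $h_i$ satisfy $\sum_i1/h_i=1/r$, so some height is at most $(m+2)r$. By maximality, no point of $A$ is farther than this height from the affine hull of the corresponding facet.

Let $N$ be the $(n-m)$-dimensional linear subspace orthogonal to that affine subspace. Since $0\in A$,
$$\langle q,x\rangle\le\frac\delta t|x|\qquad(q\in A,\ x\in N).\tag{2.2}$$
Suppose that $x\in N$, $|x|\le t$ and $h(x)>\delta$. Let $\langle q,\cdot\rangle-c$ support $h$ at $x$. Then $c\ge0$ and $\langle q,x\rangle>\delta+c$. With $\theta:=\delta/(\delta+c)$, we have $\langle\theta q,\cdot\rangle\le\theta h+\theta c\le h+\delta$. So $\theta q\in A$ and $\langle\theta q,x\rangle>\delta$, against (2.2). $\triangle$

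The next lemma is a quantitative form of the classical fact that the singular sets of a convex function (here, the conjugate of $H$) are covered by Lipschitz graphs; see [1].

**LEMMA 2.2.** - *Let $Q$ be a compact set of diameter at most $d$, and let $0<t\le d$, $\delta>0$. Assume that, for all $v\in Q$ and $\ell\in\Sigma(\{v\})$, one has $H-\ell\le\delta$ on some $(n-m)$-dimensional disc with centre $v$ and radius $t$. Then*
$$u_m(\partial H(Q))\le C\left(\frac dt\right)^n\frac\delta t .$$

PROOF. Put $\varepsilon:=\delta/t$. For each $p\in\partial H(Q)$, choose $v_p\in Q$, $\ell_p\in\Sigma(\{v_p\})$ with $\nabla\ell_p=p$, and a disc as in the statement. Let $\pi_p$ be the orthogonal projection onto the direction of that disc. Divide $\partial H(Q)$ into $M\le C(d/t)^n$ classes, in each of which
$$|v_p-v_q|\le t/4,\qquad\|\pi_p-\pi_q\|\le1/4 .$$

Fix a class, and let $\pi$ be the projection attached to one of its members. For $p,q$ in the class, $\ell_q-\ell_p$ is at most $\delta$ on the disc around $v_p$, and it is non-negative at $v_q$. Therefore
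$$t|\pi_p(q-p)|\le\delta-(\ell_q-\ell_p)(v_p)\le\delta+\frac t4|q-p| .$$
So $|\pi(q-p)|\le\varepsilon+\frac12|q-p|$, and hence
$$|q-p|\le2|({\rm id}-\pi)(q-p)|+2\varepsilon .\tag{2.3}$$

Let $R\ge\varepsilon$. The image of a ball of radius $R$ under ${\rm id}-\pi$ is an $m$-dimensional ball, which can be covered by $C(R/\varepsilon)^m$ sets of diameter at most $\varepsilon$. By (2.3), the part of our class lying in the original ball can be covered by as many sets of diameter at most $4\varepsilon$.

Consequently, each ball of radius $R$ in $\partial H(Q)$ has $(m+1)$-dimensional content at most $CMR^m\varepsilon$. If $R=C'M\varepsilon$, with $C'$ large enough in terms of $n$, this is less than $\varepsilon_{m+1}R^{m+1}$. Theorem 2.A gives the conclusion. $\triangle$

The upper bounds rest on the following obstruction.

**LEMMA 2.3.** - *Let $Q$ be non-empty, compact and convex, and let $s:\Sigma(Q)\to Q$ be continuous. Then $\ell(s(\ell))=H(s(\ell))$ for some $\ell\in\Sigma(Q)$.*

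PROOF. Extend $s$ to a continuous map ${\rm conv}\,\Sigma(Q)\to Q$. The multifunction $\ell\mapsto\Sigma(\{s(\ell)\})$ has closed graph and non-empty convex values contained in $\Sigma(Q)$. By Kakutani's theorem, it has a fixed point. $\triangle$

Two preparations will be used in both of the next proofs.

*Shrinking.* Fix $B(v_0,\rho_0)\subset V$ and $0<\varepsilon<1$. Replacing $(F,\omega)$ by $((1-\varepsilon)F+\varepsilon v_0,(1-\varepsilon)\omega)$ turns $f_\ell$ into $(1-\varepsilon)f_\ell+\varepsilon\ell(v_0)$. This preserves admissibility, and the new gap tends to the old one as $\varepsilon\to0$. The new map takes its values in $V_{\varepsilon\rho_0}$. So, to bound $G_m(K,V)$ from above, it suffices to consider admissible triples with $F(X)\subseteq V_\rho$ for some $\rho$.

*Filling.* Given such a triple and a real number $r<\inf_X\Phi$, put $T:=(F,\omega)$ and
$$\Omega(\ell,s):=\{(v,y)\in V_\rho\times{\bf R}:\ H(v)+y>r,\ \ell(v)+y<s\}.$$
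Let $k\in K$, let $\tau$ be a simplex with $1\le\dim\tau\le m$, and let $\xi:\partial\tau\to X$ be continuous, with $T(\xi(\partial\tau))\subseteq\Omega(k,s)$. Then $T\circ\xi$ extends to a continuous map $\tau\to\Omega(k,s)$.

Indeed, if $m\ge2$, we extend $\xi$ itself within $\{f_k<s\}$. If $m=1$, the connected set $T(\{f_k<s\})$ lies in one component of $\Omega(k,s)$. This component is path-connected, because $\Omega(k,s)$ is relatively open in a convex set.

Starting from vertices mapped into $T(X)$, we can thus fill skeleton by skeleton up to dimension $m$. For $m\ge2$ all the maps so built factor continuously through $T$, and for $m=1$ there is only one step.

Finally, Lemma 2.3 has this consequence:

$(*)$ *if $Q$ is non-empty, compact and convex, no continuous map $\zeta:\Sigma(Q)\to Q\times{\bf R}$ satisfies $\zeta(\ell)\in\Omega(\ell,r)$ for all $\ell\in\Sigma(Q)$.*

For a simplex $\tau$ of the nerve of a cover, $\bigcap\tau$ will denote the intersection of the members of the cover which are its vertices.

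*Proof of Theorem 1.1.* Condition (a) implies $g=0$. In turn, $g=0$ implies (c): Lemma 2.1(i) gives $\Sigma(V)\subseteq K$, and the discs are obtained from Lemma 2.1(ii) by letting $\delta\to0$ and using the compactness of the Grassmannian. Once the equivalences are proved, this also gives the last assertion of the theorem.

(c)$\Rightarrow$(b). Let $Q_j$ be the set of points of $B(0,j)$ which are centres of an $(n-m)$-dimensional disc of radius $1/j$ on which $H$ is affine. The sets $Q_j$ are compact and cover $V$. A function supporting $H$ at the centre of such a disc agrees with $H$ on the disc. So Lemma 2.2 applies with every $\delta>0$, and $\dim\partial H(Q_j)\le m$. The countable sum theorem yields (b).

(b)$\Rightarrow$(a). Suppose that an admissible triple, with $F(X)\subseteq V_\rho$, satisfies
$$\sup_{k\in K}\inf_Xf_k<r<\inf_X\Phi .$$
For $j=0,\dots,m$, we construct a finite family $\mathcal U_j$ of closed subsets of $K$ whose relative interiors cover $K$, and a continuous map $\zeta_j$ on the $j$-skeleton of its nerve, such that
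$$\zeta_j(\tau)\subseteq\Omega(k,r)\qquad\text{whenever }\dim\tau\le j,\ k\in\textstyle\bigcap\tau .\tag{2.4}$$

For each $k\in K$ there is $x\in X$ with $f_{k'}(x)<r$ for all $k'$ in a closed neighbourhood of $k$. Finitely many of these neighbourhoods, together with the points $T(x)$, give $\mathcal U_0$ and $\zeta_0$.

Assume that $\mathcal U_j$ and $\zeta_j$ are given, with $j<m$. For $k\in K$, let $\sigma_k$ be the simplex spanned by the members of $\mathcal U_j$ containing $k$. By (2.4) and filling, the restriction of $\zeta_j$ to the $j$-skeleton of $\sigma_k$ extends to a map $\eta_k$ of the $(j+1)$-skeleton of $\sigma_k$ into $\Omega(k,r)$. Choose an open neighbourhood $O_k$ of $k$ in $K$ such that:

- $O_k$ meets no member of $\mathcal U_j$ which omits $k$;
- the compact image of $\eta_k$ lies in $\Omega(k',r)$ for all $k'\in O_k$.

Take $\mathcal U_{j+1}$ so fine that each of its members $U$ lies in some $O_k$ and in some member $\chi(U)$ of $\mathcal U_j$. Then $\chi$ induces a simplicial map between the nerves. On the $j$-skeleton, put $\zeta_{j+1}:=\zeta_j\circ\chi$.

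For a $(j+1)$-simplex $\tau$, choose $k$ with $\bigcap\tau\subseteq O_k$. For each vertex $U$ of $\tau$, the set $\chi(U)$ meets $O_k$ and so contains $k$. Hence $\chi(\tau)\subseteq\sigma_k$, and we put $\zeta_{j+1}:=\eta_k\circ\chi$ on $\tau$. The definitions agree on $\partial\tau$, and (2.4) holds for $j+1$.

Now let $Q$ be the convex hull of the projection of the image of $\zeta_m$ on ${\bf R}^n$. It is a compact subset of $V$. By (b), $\Sigma(Q)$ is a compact subset of $K$ of dimension at most $m$. So it has a finite open cover of multiplicity at most $m+1$ which refines $\mathcal U_m$. A partition of unity then gives a continuous map $\kappa$ from $\Sigma(Q)$ to the nerve of $\mathcal U_m$, with each $\kappa(\ell)$ lying in a simplex $\tau$ such that $\dim\tau\le m$ and $\ell\in\bigcap\tau$. By (2.4), the map $\zeta_m\circ\kappa$ contradicts $(*)$. $\triangle$

*Proof of Theorem 1.2.* Denote by $\nu(\rho)$ the first term of $W(\rho)$.

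For the lower bound, we may assume $g<+\infty$. Lemma 2.1(i) gives $\nu(\rho)\le gd/\rho$. Lemmas 2.1(ii) and 2.2, with $\delta$ decreasing to $g$, give
$$u_m(\partial H(V_\rho))\le C(d/\rho)^ng/\rho .$$
Hence $W(\rho)\le C(d/\rho)^{n+1}g$, and it remains to recall that $g\le G_m(K,V)$.

For the upper bound, take an admissible triple with $F(X)\subseteq V_\rho$. Choose
$$b>u_m(\partial H(V_\rho)),\qquad s>\sup_{k\in K}\inf_Xf_k ,$$
and put $e:=2\nu(\rho)+db$, $r:=s+(m+1)e$. It is enough to show that $\inf_X\Phi\le r$. Suppose the contrary.

The difference of two members $\ell,\ell'$ of $\Sigma(V_\rho)$ vanishes somewhere on the segment joining their contact points. Thus $\|\ell-\ell'\|\le d|\nabla\ell-\nabla\ell'|$. So $\Sigma(V_\rho)$ has a finite open cover of multiplicity at most $m+1$ by sets of diameter at most $db$.

For each simplex $\tau$ of its nerve, choose $k_\tau\in K$ within distance $\nu(\rho)$ of a point of $\bigcap\tau$. If $\tau'$ is a proper face of $\tau$, then $\|k_\tau-k_{\tau'}\|\le e$, whence
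$$\Omega(k_{\tau'},s+e\dim\tau')\subseteq\Omega(k_\tau,s+e\dim\tau).$$
Send each vertex $\tau$ to a point $T(x)$ with $f_{k_\tau}(x)<s$. By filling, we obtain a continuous map $\zeta$ on the nerve such that $\zeta(\tau)\subseteq\Omega(k_\tau,s+e\dim\tau)$ for all $\tau$.

If $\ell\in\bigcap\tau$, then $\|\ell-k_\tau\|\le e$, and so $\zeta(\tau)\subseteq\Omega(\ell,r)$. Composing $\zeta$ with the map into the nerve given by a partition of unity, we contradict $(*)$ with $Q=V_\rho$. $\triangle$

*Proof of Theorem 1.3.* Put $\gamma:=\sup_V(\widehat H-H)$. Applying (2.1) with $S=\partial V$ and $\ell\le H$ on $\partial V$, we get $G_m(K,V)\ge\gamma$.

For the converse, recall that $\widehat H$ is the restriction to $V$ of the convex function defined on $\overline V$ by
$$v\mapsto\min\Big\{\sum_i\lambda_iH(w_i):\ w_i\in\partial V,\ \lambda_i>0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iw_i=v\Big\}.\tag{2.5}$$
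In particular, $\widehat H\ge H$. Let $\ell$ support $\widehat H$ at $v\in V$. Then $\ell$ lies below (2.5) on $\overline V$, so $\ell\le H$ on $\partial V$. Equality must hold at the points $w_i$ which realize the minimum at $v$. Hence $\widehat H=\ell$ on $V\cap{\rm conv}\{w_i\}$, and this set contains a segment with midpoint $v$.

Moreover, $\ell-H$ is non-positive on $\partial V$ and non-negative at $v$. So its maximum $c$ over $\overline V$ is attained in $V$ and belongs to $[0,\gamma]$. Thus $\ell-c\in\Sigma(V)\subseteq K$.

Let $\widehat K$ be the closure of the set of all these functions $\ell$. It is a compact subset of $K+[0,\gamma]$, its envelope on $V$ is $\widehat H$, and it satisfies (c) of Theorem 1.1. Every triple admissible for $K$ is admissible for $\widehat K$. Therefore
$$\inf_X\Phi\le\inf_X\sup_{\ell\in\widehat K}f_\ell=\sup_{\ell\in\widehat K}\inf_Xf_\ell\le\sup_{k\in K}\inf_Xf_k+\gamma ,$$
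and $G_m(K,V)=\gamma$.

The exact family $\widehat K-\gamma/2$ shows that $\Delta_m(K,V)\le\gamma/2$. Conversely, let $H'$ be the envelope of an exact family, with $|H-H'|\le c$ on $V$. By what we have just proved, $\widehat{H'}=H'$ on $V$. So $\widehat H\le\widehat{H'}+c\le H+2c$, that is, $\gamma\le2c$. $\triangle$

*Proof of Theorem 1.4.* We add to $v_3^2$ steep ramps over small disjoint caps. The caps are placed so as to block every plane on which a nearby exact envelope could be affine.

*Step 1: the caps.* Fix $0<\theta\le1$. Let $\mathcal P$ be the compact family of all planes meeting the disc $B(0,1/2)\cap\{v_2=0\}$. We claim that there are finitely many pairwise disjoint caps
$$C_j=\{v\in\overline V:\langle a_j,v\rangle>b_j\}\qquad(|a_j|=1,\ 0<b_j<1),$$
of diameter at most $\theta$, such that each plane of $\mathcal P$ meets one of them.

For $N\ge4$ large, start with
$$a_j=(\cos(2\pi j/N),0,\sin(2\pi j/N)),\qquad b_j=\cos(\pi/N)\qquad(j=1,\dots,N).$$
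These caps are disjoint. They cover the circle $\partial V\cap\{v_2=0\}$, except for the $N$ points where consecutive caps touch.

A plane $\Pi\in\mathcal P$ missing all of them passes through two such points. At either point, two consecutive forms $\langle a_j,\cdot\rangle$ attain their maximum over the circle $\Pi\cap\partial V$. The tangent to this circle is then orthogonal to both vectors $a_j$, and so is parallel to $e_2$. Hence there are only finitely many such planes.

None of them is the base plane of a cap, since $b_j>1/2$. So each of the circles $\Pi\cap\partial V$ meets each closed cap in at most one point. Choose distinct points on these circles outside the closed caps, and add very small caps centred at them. This proves the claim.

All the caps miss $B(0,3/4)$, because $\theta\le1$. Put
$$\Lambda(v):=L\sum_j\max\{\langle a_j,v\rangle-b_j,0\}.$$
As $\mathcal P$ is compact, we can fix $L>0$ so large that $\max_{\Pi\cap\overline V}\Lambda\ge10$ for all $\Pi\in\mathcal P$. Let $K$ be the set of affine functions supporting $v_3^2+\Lambda(v)$ at some point of $\overline V$. Then $K$ is compact, $H=v_3^2+\Lambda$ on $\overline V$, and $\Sigma(V)\subseteq K$.

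*Step 2: the gap is small.* No point of $V$ lies in two closed caps. So a subgradient $p$ of $H$ at $v\in V$ has the form $p=2ze_3+q$, where $z=v_3$ and either $q=0$, or $q=sa_j$ with $0<s\le L$ and $v\in\overline{C_j}$. For two such pairs, the monotonicity of $\partial\Lambda$ gives
$$2(z-z')^2\le\langle p-p',v-v'\rangle\le2|p-p'| .$$
Thus $z$ and $q$ are well-defined continuous functions of $p\in\partial H(V)$.

Let $z_j$ be the third coordinate of $a_j$. Let $Y$ be the tree obtained from $[-1,1]$ by attaching, for each $j$, a leg of length $L$ at $z_j$. Define a continuous map $J:\partial H(V)\to Y$ as follows:

- if $q=0$, then $J(p)=z$;
- if $q=sa_j$ with $s\le\theta$, then $J(p)=(1-s/\theta)z+(s/\theta)z_j$;
- if $q=sa_j$ with $s\ge\theta$, then $J(p)$ is the point at distance $s-\theta$ along the $j$-th leg.

Let $\iota:Y\to{\bf R}^3$ send $z\in[-1,1]$ to $2ze_3$, and the point at distance $s$ along the $j$-th leg to $2z_je_3+sa_j$. In the last two cases above, $|z-z_j|\le\theta$. Hence $|p-\iota(J(p))|\le3\theta$ for all $p$, and the fibres of $J$ have diameter at most $6\theta$. So $W(\rho)\le12\theta$ for all $\rho$, and Theorem 1.2 gives $G_1(K,V)\le48\theta$.

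*Step 3: no exact family is close.* Suppose that the envelope $H'$ of an exact family satisfies $\sup_V|H-H'|<1/32$. Then, on each segment $[x,y]\subseteq\overline V$ on which $H'$ is affine,
$$\frac{H(x)+H(y)}2-H\Big(\frac{x+y}2\Big)<\frac1{16}.\tag{2.6}$$
This fails for $x=-y=e_3/4$. So, if $\ell$ supports $H'$ at $0$, the closed convex set $E:=\{H'=\ell\}$ has a boundary point $w\in B(0,1/4)$. Let $\Pi$ be a plane supporting $E$ at $w$.

By Theorem 1.1(c), each point of $E\cap\Pi\cap V$ is the centre of a two-dimensional disc on which $H'$ is affine. This disc lies in $E$, and therefore in $\Pi$. Thus $E\cap\Pi\cap V$ is open and closed in $\Pi\cap V$, and $H'=\ell$ on $\Pi\cap\overline V$.

If $\Pi\in\mathcal P$, take $x\in\Pi\cap\overline V$ with $H(x)\ge10$, and $y=w$. Their midpoint lies in $B(0,3/4)$, where $H\le1$. This contradicts (2.6).

If $\Pi\notin\mathcal P$, a unit normal $a$ of $\Pi$ satisfies $\frac12|\langle a,e_3\rangle|<|\langle a,w\rangle|\le\frac14$. So there is a unit vector $u$ parallel to $\Pi$ with $u_3^2>3/4$. For $x,y=w\pm u/2$, the left-hand side of (2.6) is $u_3^2/4>3/16$, again a contradiction.

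It remains to choose $\theta<\varepsilon/48$. $\triangle$

REMARK 2.1. - Some loss near $\partial V$ is unavoidable in Theorem 1.2. For small $\eta>0$, take $m=1$, $V=]0,1[^2$ and
$$K={\rm conv}\{0,\ \eta-v_1-2v_2,\ \eta-2v_1-v_2\}.$$
Since $0\in K$ and $H\le\eta$ on $V$, we have $G_1(K,V)\le\eta$. But $\partial H(V_{\eta/3})$ is a triangle independent of $\eta$. So the exponent $n+1$ cannot be replaced by one smaller than $1$. We do not know the best exponent.

## 3. Some applications

We first treat a single sign condition, with any number of functions.

**THEOREM 3.1.** - *Let $K\subset{\bf R}^n$ consist of linear forms, and let $V=\{v_n>0\}$. Let $P$ be the projection of ${\rm conv}\,K$ on the first $n-1$ coordinates. Let $\Gamma$, the upper boundary of ${\rm conv}\,K$, be the graph over $P$ of*
$$u(y):=\max\{t:(y,t)\in{\rm conv}\,K\}.$$
*Then $G_m(K,V)=0$ if $\Gamma\subseteq K$ and $\dim P\le m$. Otherwise, $G_m(K,V)=+\infty$.*

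PROOF. Here $\Sigma(\{v\})$ is the set of maximizers of $\langle\cdot,v\rangle$ in ${\rm conv}\,K$. So $\Sigma(V)=\partial H(V)\subseteq\Gamma$.

The function $u$ is concave and upper semicontinuous. On the relative interior of $P$ it is continuous and has supergradients, so its graph over that set lies in $\Sigma(V)$. This part of the graph is dense in $\Gamma$, since $u$ is continuous along segments. Hence $\Sigma(V)\subseteq K$ if and only if $\Gamma\subseteq K$, and $\dim\Sigma(V)\ge\dim P$.

The reverse inequality holds because $\Sigma(V)$ is a countable union of compact sets, each of which projects homeomorphically into $P$. Now apply Theorem 1.1. Finally, a positive gap can be made arbitrarily large by multiplying $F$ and $\omega$ by a positive constant. $\triangle$

REMARK 3.1. - For $m=1$, exactness forces $P$ to lie on a line $\{y_0+\alpha y_1:\alpha\in{\bf R}\}$. Write $F=(F',\psi)$. Every member of the family then has the form $\alpha\varphi+\beta\psi+\widetilde\omega$, where $\varphi=\langle y_1,F'\rangle$ and $\widetilde\omega=\omega+\langle y_0,F'\rangle$. So, for linear families under one sign condition, the scheme of [11] has no extension that really involves more functions. For the upper hemisphere of ${\bf R}^n$, $n\ge3$, whose envelope on $\overline V$ is the Euclidean norm, $(C_{n-1})$ suffices and $(C_{n-2})$ does not.

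*Proof of Proposition 1.1.* Let $K$ be the range of $(\alpha,\beta)$. The first assertion is Theorem 3.1 with $n=2$ and $m=1$. For the second, take $V={\bf R}^2$. Then $\Sigma(V)={\rm conv}\,K$, and (b) of Theorem 1.1 says that $K$ is convex and at most one-dimensional. $\triangle$

With more sign conditions, new exact families appear. They can branch, and they can span spaces of any dimension.

**COROLLARY 3.1.** - *Let $n\ge3$, let $\varphi_1,\dots,\varphi_n:X\to[0,+\infty[$ and $\omega:X\to{\bf R}$ be continuous, and put $\sigma:=\frac12\sum_i\varphi_i$. Assume that $(1-\lambda)\sigma+\lambda\varphi_i+\omega$ is inf-connected for all $i$ and all $\lambda\in[0,1]$. Then*
$$\inf_X\big(\max\{\sigma,\varphi_1,\dots,\varphi_n\}+\omega\big)=\max_{1\le i\le n}\ \sup_{\lambda\in[0,1]}\ \inf_X\big((1-\lambda)\sigma+\lambda\varphi_i+\omega\big).$$

PROOF. Let $V$ be the open positive orthant, and let $K$ be the union of the segments joining $(\frac12,\dots,\frac12)$ to $e_1,\dots,e_n$. For $v\in V$, at most one index satisfies $v_i\ge\frac12\sum_jv_j$. So $\Sigma(\{v\})$ is one of these segments or one of their endpoints, and (b) of Theorem 1.1 holds with $m=1$. $\triangle$

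The last result gives the exact cost of replacing the sign condition on two functions by the bound $\varphi^2+\psi^2\le1$, for a convex set of coefficients.

**COROLLARY 3.2.** - *Let $K\subset{\bf R}^2$ be a compact convex set of linear forms, and let $V$ be the open unit disc. Then $G_1(K,V)$ is the inradius of $K$.*

PROOF. We have $\Sigma(V)=K$, so Theorem 1.3 applies. Let $\ell=\langle p,\cdot\rangle+c$. The inequality $\ell\le H$ on $\partial V$ means that $H(v)\ge\langle p,v\rangle+c|v|$ for all $v$. It implies $(\ell-H)(v)\le c(1-|v|)$, with equality at $v=0$. So the functions with $c<0$ do not contribute to $\sup_V(\widehat H-H)$. For $c\ge0$, the inequality is equivalent to $B(p,c)\subseteq K$. Hence $\sup_V(\widehat H-H)$ is the largest radius of a disc contained in $K$. $\triangle$
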